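\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\def\RR{\mathbb{R}}
\def\Q{\mathbf{Q}}
\def\X{\mathbf{X}}
\def\U{\mathbf{U}}
\def\B{\mathbf{B}}
\def\HH{\mathcal{H}}
\def\PP{\mathcal{P}}
\def\DF{\nabla_{\!F}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[LMI-relaxations and the minimal time function]{Exponential convergence of LMI-relaxations and regularity of the minimal time function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the hierarchy of LMI-relaxations of Lasserre, Henrion, Prieur and Tr\'elat for the minimal time problem of a driftless polynomial system that satisfies the Lie bracket condition. For each initial state, the error at order $r$ is either exponentially small in $r$ or bounded below by a multiple of $r^{-6}$. The first case occurs if and only if the minimal time function has a proximal subgradient at that state. No assumption is made on abnormal minimizers. It follows that convergence is exponential on an open dense set of initial states, and that it is exponential almost everywhere if and only if the minimizing Sard property holds. We also obtain sharp algebraic rates, and we determine the speed of convergence at every initial state of the Brockett integrator.
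\end{abstract}

\maketitle

\section{INTRODUCTION}

Local methods produce good trajectories for a nonlinear optimal control problem (OCP), but they do not tell how far these are from the global optimum. Lower bounds can be obtained from a linear program on occupation measures, see Vinter \cite{vinter}. For polynomial data, Lasserre, Henrion, Prieur and Tr\'elat \cite{lhpt} truncated this program to a hierarchy of linear matrix inequality (LMI) relaxations $\Q_r$. They proved that, under compactness and convexity assumptions, the values of $\Q_r$ increase to the value of the OCP. Since the size of $\Q_r$ grows quickly with $r$, the usefulness of the method depends on the speed of this convergence.

The published estimates are slow. Korda, Henrion and Jones \cite{khj} obtained the rate $1/\log\log r$. Schlosser, Tacchi and Lazarev \cite{stl} improved it to $1/\log r$, and to a negative power of $r$ under additional assumptions. These results concern discounted problems, and they rest on approximating the value function over the whole state set. They do not cover the minimal time problem for a nonholonomic system, whose value function is not even Lipschitz at the target.

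On the other hand, the experiments of \cite{lhpt} on the Brockett integrator show a speed that depends sharply on the initial state. A few moments give several correct digits at some states, and half of the optimal time at others. The authors point to the regularity of the minimal time function as a subject for further study.

\medskip

{\bf Contribution.} We show which regularity property decides the matter, for all driftless polynomial systems that satisfy the Lie bracket condition. Let $T$ be the minimal time function, and let $e_r(x_0)$ be the error of $\Q_r$ at the initial state $x_0$.

$\bullet$ If a smooth function touches $T$ from below at $x_0$, then $e_r(x_0)\le Ce^{-cr}$. Otherwise $e_r(x_0)\ge c\,r^{-6}$ for all $r$ (Theorem \ref{main}). So there is no intermediate speed, and only the behavior of $T$ near $x_0$ matters.

$\bullet$ If brackets of length at most $s$ span the space, the error is $O(r^{-1/s})$ uniformly in $x_0$. It is $O(1/r)$ when no minimizer is abnormal. Both exponents are sharp, and a strictly abnormal minimizer always forces a rate slower than $1/r$ (Theorem \ref{rates}).

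$\bullet$ Convergence is exponential on an open dense set of initial states. It is exponential almost everywhere exactly when the endpoints of abnormal minimizers form a null set (\S\ref{cut}).

To our knowledge, Theorem \ref{main} is the first necessary and sufficient condition for exponential convergence of this hierarchy. We do not treat systems with drift or active state constraints, and we do not claim that the exponent $6$ is optimal.

In static polynomial optimization, second order conditions give finite convergence (Nie \cite{nie}). They give exponential convergence in the trigonometric setting (Bach and Rudi \cite{bach}), and the worst case rates were recently determined in \cite{optimal}. Berthier et al.\ \cite{berthier} wrote the Hamilton--Jacobi residual as a sum of squares of smooth functions when the value function is smooth. We borrow several tools. Squared kernels are used in \cite{fang,gribling}, and Chebyshev expansions are used in a similar way in \cite{baldi}. Smoothing and gluing of subsolutions is standard in weak KAM theory \cite{fathi}, and the cutoff sequences come from analytic microlocal analysis \cite{hormander}. Points where $T$ is touched from below were used by Rifford and Tr\'elat \cite{rt} and by Agrachev \cite{agrachev} in their study of the sub-Riemannian distance.

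\section{The minimal time problem and its relaxations}

\subsection{Definition of the optimal control problem}
Let $f_1,\dots,f_m$ be polynomial vector fields on $\RR^n$, and let $F(x)$ be the matrix with columns $f_i(x)$. Consider the system
\begin{equation}\label{system}
\dot x(t)=F(x(t))\,u(t),\qquad u(t)\in\U:=\{u\in\RR^m:\ |u|\le1\}.
\end{equation}
Let $T(x)$ be the minimal time needed to steer $x$ to the origin. The system is reversible, so $T(x)$ is also the minimal time from the origin to $x$. The relaxations involve a state set $\X=\{x:\ v_j(x)\ge0,\ j\in J\}$, defined by finitely many polynomials. We assume throughout:
\begin{itemize}
\item[(A1)] For some $R>0$ one has $R^2-|x|^2=\sigma_0+\sum_j\sigma_jv_j$, where the $\sigma_j$ are sums of squares. This is equivalent to Putinar's condition in \cite{lhpt}.
\item[(A2)] The Lie brackets of length at most $s$ of the $f_i$ span $\RR^n$ at every point of $\X$.
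\item[(A3)] For some $\rho>0$, the set $\B:=\{T\le\rho\}$ is a compact subset of the interior of $\X$.
\end{itemize}
We consider initial states with $0<T(x_0)<\rho$, and we put $\Omega:=[-R,R]^n\supset\X$.

We use the ball-box theorem \cite[Ch.~10]{abb} in the following form. Any two sufficiently close points $x,y$ of a neighborhood of $\B$ are joined inside $\X$ by a trajectory of duration at most $C|x-y|^{1/s}$. If the brackets of length less than $s$ do not span $\RR^n$ at the origin, then for every small $t>0$ there is a point $x$ with $|x|=t$ and $T(x)\ge c\,t^{1/s}$.

\subsection{Notations and definitions}\label{notations}
The letters $C,c$ denote positive constants that may change from line to line. They never depend on the order $r$ or on the index $N$ used below. For a function $\varphi$, put $\DF\varphi:=F^\top\nabla\varphi$.

Let $\HH:=L^2([0,1],\RR^m)$, with norm $\|\cdot\|$. Let $E(x,u)$ be the value at time $1$ of the solution of $\dot x=F(x)u$ that starts at $x$, and put $E(u):=E(0,u)$. We write $dE$ and $d^2E$ for derivatives with respect to $u$. The following facts are standard \cite[Ch.~3, 4, 8]{abb}.

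The map $E$ is real analytic on an open subset of $\RR^n\times\HH$, as one sees by allowing complex data. On $\{\|u\|\le\rho\}$, weak convergence of controls implies uniform convergence of the trajectories issued from the origin. The quadratic map $v\mapsto d^2E(v,v)$ is weakly continuous on bounded sets. For $\lambda\in\RR^n$,
\begin{equation}\label{adjoint}
(dE^*\lambda)(t)=F(x(t))^\top p(t),\qquad
\dot p=-\sum_iu_i\,Df_i(x)^\top p,\qquad p(1)=\lambda .
\end{equation}

A {\it minimizer} to $x_0$ is a control $u\in\HH$ with $E(u)=x_0$ and $\|u\|=T(x_0)$. Minimizers exist, and they are the time-optimal controls rescaled to $[0,1]$. The set of {\it multipliers} of $u$ is the affine space
\[\Lambda(u):=\{\lambda\in\RR^n:\ u=dE(u)^*\lambda\}.\]
The minimizer is {\it normal} if $\Lambda(u)\ne\emptyset$, and {\it abnormal} if $dE(u)$ is not onto. It may be both. If it is not normal, it is abnormal and is called {\it strictly abnormal}.

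If $\lambda\in\Lambda(u)$, the pair $(x,p)$ of (\ref{adjoint}) solves the Hamiltonian system of $\frac12|F(x)^\top p|^2$ with final value $(x_0,\lambda)$. Thus $u$ is analytic and is determined by $\lambda$. The associated second variation is
\[Q_\lambda(v,w):=\langle v,w\rangle-\lambda\cdot d^2E(u)(v,w).\]

\subsection{The LMI-relaxations}
The problem is time-homogeneous, and its terminal measure is the Dirac mass at the origin. The relaxation of order $r$ in \cite{lhpt} is therefore the following program, over linear forms $L$ on the polynomials in $(x,u)$ of degree at most $2r$:
\[
\Q_r:\left\{\begin{array}{ll}
\inf\ L(1)\\
L(q^2)\ge0,& q\in\RR[x,u],\\
L(v_jq^2)\ge0,& q\in\RR[x],\ j\in J,\\
L((1-|u|^2)q^2)\ge0,& q\in\RR[u],\\
L(\langle u,\DF g\rangle)=g(0)-g(x_0),& g\in\RR[x],\ \deg g+\deg F\le2r.
\end{array}\right.
\]
Each inequality is imposed whenever the argument of $L$ has degree at most $2r$. The occupation measure of an optimal trajectory is feasible. Hence the error
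\[e_r(x_0):=T(x_0)-\inf\Q_r\]
is nonnegative, and it is nonincreasing in $r$.

\begin{remark}
As in \cite{lhpt}, the localizing constraints involve only the marginals of $L$. Our results also hold for any stronger relaxation of degree $2r$ whose additional constraints are satisfied by all measures on $\X\times\U$. Indeed, the lower bounds on $e_r$ are proved with such measures.
\end{remark}

\section{Speed of convergence of $\Q_r$}

\subsection{The underlying idea}
A function $\varphi$ with $\varphi(0)=0$ and $|\DF\varphi|\le1$ lies below $T$. The relaxation $\Q_r$ looks for a polynomial of this kind that is as large as possible at the single point $x_0$. By Bernstein's inequality, such a polynomial has second derivatives of size $O(r^2)$. So if $T$ cannot be touched from below at $x_0$, a gap remains, and the second variation shows that it is at least a power of $1/r$.

In the opposite case there is an analytic solution of $|\DF\varphi|=1$ near the optimal trajectory. In general, no analytic function on all of $\X$ can take its place. Such a function would prove that the continuation of the trajectory stays optimal up to the boundary of $\X$, which is usually false. We therefore glue the local solution to a crude global subsolution, by means of cutoffs that depend on $r$. The gluing keeps $1-|\DF\varphi|^2$ a sum of squares, and the passage to polynomials costs only an exponentially small error.

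\subsection{Notations, definitions and auxiliary results}
Let $\PP_r$ be the set of polynomials $\varphi$ of degree at most $2r$ with $\varphi(0)=0$ and $|\DF\varphi|\le1$ on $\X$. Note that $|\varphi|\le T$ on $\B$ for every $\varphi\in\PP_r$.

\begin{proposition}\label{dual}
One has $e_r(x_0)\ge\inf_{\varphi\in\PP_r}\,(T(x_0)-\varphi(x_0))$. Moreover, every point of $\{T<\rho\}$ is the center of a ball on which, for all large $r$ and all $\varphi\in\PP_r$,
\begin{equation}\label{bern}
|\nabla\varphi|\le Cr^{1-1/s},\qquad |D^2\varphi|\le Cr^2,\qquad |D\DF\varphi|\le Cr .
\end{equation}
\end{proposition}

\begin{defn}
Let $g_N$, $N\ge1$, be smooth maps from a fixed open subset of a Euclidean space into real Hilbert spaces. The sequence is {\it tame} if for every compact subset there is $C\ge1$ such that, on this subset and for all large $N$,
\[\|\partial^\alpha g_N\|\le(CN)^{|\alpha|+C}\qquad\text{whenever }|\alpha|\le N/C.\]
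A {\it tame square} is a sequence of the form $\|S_N\|^2$ with $(S_N)$ tame.
\end{defn}

Tameness is a local property. It is preserved by derivatives, sums and products, and a fixed analytic function is tame. Tame squares are preserved by sums, and by multiplication by nonnegative numbers of size at most $N^C$.

\begin{proposition}\label{transfer}
Suppose that, on a neighborhood of $\Omega$, the real functions $\varphi_N$ are tame and $1-|\DF\varphi_N|^2$ is a tame square. Then, for large $N$ and uniformly in $x_0$,
\[\inf\Q_r\ge\varphi_N(x_0)-\varphi_N(0)-e^{-cN}\qquad\text{for all }r\ge CN.\]
\end{proposition}

\begin{proposition}\label{holder}
Let $\psi:\RR^n\to\RR$ be constant outside a compact set and H\"older continuous with exponent $\kappa\in(0,1]$. Suppose that $t\mapsto\psi(x(t))$ is $1$-Lipschitz along every trajectory of (\ref{system}). Then, uniformly in $x_0$,
\[\inf\Q_r\ge\psi(x_0)-\psi(0)-Cr^{-\kappa}.\]
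Moreover, $\psi$ is a uniform limit on $\Omega$ of polynomials $\varphi$ with $|\DF\varphi|<1$ on $\Omega$.
\end{proposition}

By the ball-box theorem, Proposition \ref{holder} applies to $\psi=\min(T,\rho)$ with $\kappa=1/s$. The three propositions are proved in \S\S\ref{pf-dual}--\ref{pf-holder}.

\subsection{The main results}

\begin{theorem}\label{main}
Assume (A1)--(A3), and let $0<T(x_0)<\rho$. The following are equivalent.
\begin{itemize}
\item[(i)] There are $C,c>0$ such that $e_r(x_0)\le Ce^{-cr}$ for all $r$.
\item[(ii)] $\liminf_{r\to\infty}r^6e_r(x_0)=0$.
\item[(iii)] $T$ has a proximal subgradient at $x_0$. That is, for some $\xi\in\RR^n$ and $C>0$, and all $x$ near $x_0$,
\[T(x)\ge T(x_0)+\xi\cdot(x-x_0)-C|x-x_0|^2.\]
\item[(iv)] There is exactly one minimizer $u$ to $x_0$, and there is $\lambda\in\Lambda(u)$ such that $Q_\lambda(v,v)>0$ for all nonzero $v\in\ker dE(u)$.
\end{itemize}
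\end{theorem}

\begin{theorem}\label{rates}
Under the same assumptions, the following hold for all large $r$.
\begin{itemize}
\item[(i)] $\sup_{x_0}e_r(x_0)\le Cr^{-1/s}$. If $s\ge2$ and the brackets of length less than $s$ do not span $\RR^n$ at the origin, then also $\sup_{x_0}e_r(x_0)\ge c\,r^{-1/s}$.
\item[(ii)] If no minimizer to $x_0$ is abnormal, then $e_r(x_0)\le C/r$.
\item[(iii)] If two normal minimizers to $x_0$ take different values at $t=0$ or at $t=1$, then $e_r(x_0)\ge c/r$.
\item[(iv)] If some minimizer to $x_0$ is strictly abnormal, then $e_r(x_0)\ge c\,r^{-1+1/s}$.
\item[(v)] Suppose that the trajectory of a normal minimizer to $x_0$, run at unit speed and continued by the Hamiltonian flow, gives a curve $\gamma:[0,t_1]\to\B$ with $T(\gamma(t_1))<t_1$. Then $e_r(x_0)\ge e^{-Cr}$.
\end{itemize}
\end{theorem}

The proofs are in the Appendix, \S\ref{pf-main} and \S\ref{pf-rates}.

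\begin{remark}
The upper bounds come from explicit sum of squares identities, so they also hold for the semidefinite dual of $\Q_r$. Let $\gamma$ be an optimal trajectory from $0$ to $x_0$, with control $w$ of norm one, and let $\varphi\in\PP_r$. Then
\begin{equation}\label{feedback}
T(x_0)-\varphi(x_0)=\int_0^{T(x_0)}\big(1-\langle w,\DF\varphi(\gamma)\rangle\big)dt\ \ge\ \frac12\int_0^{T(x_0)}|w-\DF\varphi(\gamma)|^2dt .
\end{equation}
Under the conditions of Theorem \ref{main}, nearly optimal dual solutions therefore reproduce the optimal control along $\gamma$ with exponentially small error. The use of dual solutions for this purpose was suggested in \cite[\S3.4]{lhpt}; see \cite{pauwels} for convergence results.
\end{remark}

\section{The cut locus and the minimizing Sard property}\label{cut}

Put $\B':=\{0<T<\rho\}$. The {\it cut locus} is the set of points of $\B'$ near which $T$ is not smooth. It is closed and nowhere dense in $\B'$, by \cite{agrachev,rt}; see also \cite[Ch.~11]{abb}.

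\begin{corollary}\label{cor1}
Convergence is exponential at every initial state outside the cut locus, hence on an open dense subset of $\B'$. At a point $x_0$ of the cut locus to which no minimizer is abnormal, one has $c\,r^{-6}\le e_r(x_0)\le C/r$.
\end{corollary}

The {\it minimizing Sard property} says that the endpoints of abnormal minimizers form a null set. Rifford \cite{rifford} related it to the differentiability of $T$. It can also be read from the relaxations.

\begin{corollary}\label{cor2}
The following are equivalent.
\begin{itemize}
\item[(i)] $e_r(x_0)$ decays exponentially for almost every $x_0\in\B'$.
\item[(ii)] $e_r(x_0)=O(1/r)$ for almost every $x_0\in\B'$.
\item[(iii)] The points of $\B'$ reached by an abnormal minimizer form a null set.
\end{itemize}
\end{corollary}

For the proofs see \S\ref{pf-cor}.

\section{Illustrative examples}

\subsection{The Brockett integrator}
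Let $f_1=\partial_1+x_2\partial_3$ and $f_2=\partial_2-x_1\partial_3$, so that $s=2$. The optimal synthesis is classical \cite{bgg,abb}. No minimizer to a point $x_0\neq0$ is abnormal, and $T$ is analytic off the $x_3$-axis. The minimizers project to segments or to arcs of circles, and an arc ceases to be optimal after one full turn. Points of the axis are reached by minimizers with every initial direction. Hence there are three regimes.

$\bullet$ If $x_{03}=0$, then $e_r(x_0)=0$ for every $r$. Indeed, $g(x)=x_0\cdot x/|x_0|$ has a constant horizontal gradient of norm one, and $g(x_0)=T(x_0)$.

$\bullet$ If $x_{01}=x_{02}=0$, then $c/r\le e_r(x_0)\le C/r$, by Theorem \ref{rates}(ii) and (iii).

$\bullet$ In all other cases $e_r(x_0)\le Ce^{-cr}$. If $\rho$ exceeds the length of the full circle associated with $x_0$, then also $e_r(x_0)\ge e^{-Cr}$ for large $r$.

The worst error over all initial states is of exact order $r^{-1/2}$.

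The same three regimes are visible in the table of \cite[\S5.2]{lhpt}. There the fourth relaxation gives $1.2554$ instead of $2.5066$ on the axis, and $3.0478$ instead of $3.0547$ at a point away from it. The comparison is only qualitative, because that table was computed with $\X=\RR^3$. A bound on the state is needed in theory: a polynomial with $|\DF\varphi|\le1$ on all of $\RR^3$ is an affine function of $x_1,x_2$.

\subsection{Two abnormal minimizers}
Let $f_1=\partial_1$ and $f_2=(1-\theta x_1)\partial_2+x_1^2\partial_3$ with $\theta\in\{0,1\}$, so that $s=3$. Let $x_0=(0,a,0)$ with $a>0$ small. In both cases the segment from $0$ to $x_0$ is an abnormal minimizer; for $\theta=1$ this is the example of Liu and Sussmann \cite{liu}.

For $\theta=0$, the test function $x_2$ shows that $e_r(x_0)=0$ for $r\ge2$. So the conditions of Theorem \ref{main} can hold in the presence of an abnormal minimizer. For $\theta=1$ the minimizer is strictly abnormal, and Theorem \ref{rates} gives
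\[c\,r^{-2/3}\le e_r(x_0)\le Cr^{-1/3}.\]

\section*{Appendix}
\renewcommand{\thesection}{A}
\setcounter{subsection}{0}\setcounter{equation}{0}\setcounter{theorem}{0}

Throughout the Appendix, $\tau:=T(x_0)$. Since $e_r$ is nonincreasing, it suffices to prove all estimates for large $r$.

\subsection{Proof of Proposition \ref{dual}}\label{pf-dual}
Let $m_r:=\sup_{\varphi\in\PP_r}\varphi(x_0)\le\tau$. For $\deg g\le2r$ we have
\[|g(x_0)-g(0)|\le m_r\max_{\X}|\DF g|.\]
By the Hahn--Banach and Riesz theorems, there are a measure $\sigma$ on $\X$ of mass at most $m_r$ and a measurable unit vector $\omega(x)\in\RR^m$ such that
\[g(x_0)-g(0)=\int\langle\omega,\DF g\rangle\,d\sigma\qquad(\deg g\le2r).\]
Integration against the image of $\sigma$ under $x\mapsto(x,-\omega(x))$ is feasible for $\Q_r$. Hence $\inf\Q_r\le m_r$, which is the first assertion.

Bernstein's inequality says that if a polynomial of degree $d$ is bounded by $1$ on a ball, then its gradient is $O(d)$ on any smaller concentric ball. Since $|\varphi|\le\rho$ and $|\DF\varphi|\le1$ on $\B$, it gives the last two estimates in (\ref{bern}).

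For the first one, fix a unit vector $e$ and put $P_t:=\varphi(\cdot+te)-\varphi$ for $0\le t\le1/r$. By the ball-box theorem, $|P_t|\le Cr^{-1/s}$ on a fixed ball. Hence $|\partial_eP_t|\le Cr^{1-1/s}$ on a smaller ball. We conclude with the identity
\[\partial_e\varphi=rP_{1/r}-r\int_0^{1/r}\partial_eP_t\,dt.\qquad\qed\]

\subsection{Proof of Proposition \ref{transfer}}
Let $\mathsf T_\alpha(x):=\prod_i\mathsf T_{\alpha_i}(x_i/R)$ be the Chebyshev polynomials of the cube $\Omega$.

\begin{lemma}\label{tame}
Let $(g_N)$ be tame.
\begin{itemize}
\item[(a)] If $h$ is a fixed analytic map into the domain of the $g_N$, then $(g_N\circ h)$ is tame.
\item[(b)] If the domain contains $\Omega$, there are polynomials $P_N$ of degree at most $CN$, with values in the same Hilbert spaces, such that $\|g_N-P_N\|_{C^1(\Omega)}\le e^{-cN}$ for large $N$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $x$ range over a compact set, and let $1\le j=|\alpha|\le N/C$. Let $P$ be the Taylor polynomial of order $j$ of $g_N$ at $h(x)$. Then $g_N\circ h$ and $P\circ h$ have the same derivatives of order $j$ at $x$. For complex $\zeta$,
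\[\|P(h(x)+\zeta)\|\le(CN)^Ce^{CN|\zeta|_1}.\]
Take $t_0>0$ small and fixed. On the complex polydisc with center $x$ and radius $t_0j/N$, we get $\|P\circ h\|\le(CN)^Ce^{C'j}$. Cauchy's inequality and $\alpha!\le j^j$ give
\[\|\partial^\alpha(g_N\circ h)(x)\|\le(N/t_0)^j(CN)^Ce^{C'j}.\]

(b) By (a), the periodic functions $g_N(R\cos\theta_1,\dots,R\cos\theta_n)$ are tame, with some constant $C$. Integrate by parts $j=\lfloor N/C\rfloor$ times. This shows that the Chebyshev coefficients of $g_N$ satisfy
\[\|c_\alpha\|\le2^n(CN)^C\,(CN/|\alpha|_\infty)^j\qquad(\alpha\neq0).\]
We also have $\|\mathsf T_\alpha\|_{C^1(\Omega)}\le C'|\alpha|_\infty^2$ for $\alpha\ne0$. So the terms with $|\alpha|_\infty>eCN$ contribute at most $N^{C'}e^{-j}$ to the $C^1$ norm. Let $P_N$ be the sum of the other terms.
\end{proof}

Write $1-|\DF\varphi_N|^2=\|S_N\|^2$, and let $P$ and $S$ be the polynomials that Lemma \ref{tame}(b) associates with $\varphi_N$ and $S_N$. The polynomial $\|S\|^2$ is a sum of squares, because the Gram matrix of the coefficients of $S$ is positive semidefinite. The polynomial
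\[D:=1-|\DF P|^2-\|S\|^2\]
has degree at most $CN$ and is bounded by $e^{-cN}$ on $\Omega$. Its Chebyshev coefficients $d_\alpha$ are bounded by $2^ne^{-cN}$. Hence $\delta:=\sum_\alpha|d_\alpha|\le e^{-c'N}$ for large $N$.

For $k\ge1$, the polynomial $1-\mathsf T_k(t)^2$ is $1-t^2$ times a square. By telescoping and (A1), $1-\mathsf T_\alpha^2$ has a representation $\sigma_0+\sum_j\sigma_jv_j$, with sums of squares $\sigma_j\in\RR[x]$ and terms of degree at most $2|\alpha|+C$. The same is true of
\[1\pm\mathsf T_\alpha=\tfrac12(1\pm\mathsf T_\alpha)^2+\tfrac12(1-\mathsf T_\alpha^2).\]
Therefore $\delta+D$ has such a representation in degree $CN$. Now
\[2+\delta+2\langle u,\DF P\rangle=(1-|u|^2)+|u+\DF P|^2+\|S\|^2+(\delta+D).\]
If $r\ge CN$ and $L$ is feasible for $\Q_r$, then $L$ is nonnegative on the right-hand side. This gives $(1+\delta/2)L(1)\ge P(x_0)-P(0)$. The result follows, since $|P|\le N^C$ and $|P-\varphi_N|\le e^{-cN}$ on $\Omega$. \qed

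\subsection{Proof of Proposition \ref{holder}}\label{pf-holder}
We use the following form of the Cauchy--Schwarz inequality. Let $k,l$ be real functions of norm one in $L^2$, let $a$ be a measurable vector function with $|a|\le1$, and put $w=\int a\,k\,l$. Then
\begin{equation}\label{cs}
1-|w|^2=\int(1-|a|^2)\,k^2+\int|a\,k-w\,l|^2 .
\end{equation}

We may assume that $\psi$ has compact support. Taking difference quotients along the flows of the fields $F(x)u$, $u\in\U$, shows that the distribution $a:=\DF\psi$ is a measurable function with $|a|\le1$.

Choose real even Schwartz functions $k,l$ on $\RR^n$, of norm one in $L^2$, as follows. The Fourier transform $\hat k$ is nonnegative and supported in the unit ball. The Fourier transform $\hat l$ has compact support and is a positive constant on the ball of radius $3$. Then $\widehat{kl}$ equals a constant $b>0$ on the ball of radius $2$. Put
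\[k_N:=N^{n/2}k(N\,\cdot),\qquad l_N:=N^{n/2}l(N\,\cdot),\qquad K_N:=k_N^2.\]
By Plancherel's theorem, the $L^2$-valued maps $x\mapsto k_N(x-\cdot)$ and $x\mapsto l_N(x-\cdot)$ are tame. Hence so are
\[\psi_N:=K_N*\psi,\qquad w_N:=K_N*a,\qquad z_N:=\DF\psi_N-w_N.\]
Clearly $|\psi_N-\psi|\le CN^{-\kappa}$. By (\ref{cs}), $1-|w_N|^2$ is a tame square.

An integration by parts shows that the $i$-th component of $z_N(x)$ is
\[\int\big(\psi(y)-\psi(x)\big)\Big[(f_i(x)-f_i(y))\cdot\nabla K_N(x-y)+K_N(x-y)\operatorname{div}f_i(y)\Big]dy .\]
We could subtract $\psi(x)$ here because the bracket is a divergence in $y$. For $x$ in a fixed ball, the integral is $O(N^{-\kappa})$. Far from the support of $\psi$, the same bound follows from the rapid decay of $k$. Thus $|z_N|\le b\delta$ on $\RR^n$, with $\delta:=CN^{-\kappa}$.

The function $z_N$ is a Schwartz function whose Fourier transform is supported in the ball of radius $2N$. Therefore
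\[\frac{z_N}{\delta}=\frac{z_N}{b\delta}*(k_Nl_N).\]
By (\ref{cs}) again, $\delta^2-|z_N|^2$ is a tame square. Finally,
\[(1+\delta)^2-|\DF\psi_N|^2=(1+\delta)(1-|w_N|^2)+(1+\delta^{-1})(\delta^2-|z_N|^2)+\delta^{-1}|\delta w_N-z_N|^2 .\]
So Proposition \ref{transfer} applies to $\varphi_N:=\psi_N/(1+\delta)$. Taking $N=\lfloor r/C\rfloor$ gives the first assertion.

For the second, note that $\psi_N/(1+2\delta)$ converges uniformly to $\psi$ and has a horizontal gradient of norm less than $1$. It remains to approximate this function by polynomials in $C^1(\Omega)$. \qed

\subsection{Proof of Theorem \ref{main}}\label{pf-main}
The implication (i)$\Rightarrow$(ii) is trivial. Steps 1--3 show that (iv) implies (iii) and (i). Step 4 shows that each of (ii) and (iii) implies (iv).

\medskip\noindent{\bf Step 1. A local analytic solution.}
Assume (iv). Let $(\gamma,p)$ be the Hamiltonian trajectory of $u$ and $\lambda$, and put $\Gamma:=\gamma([0,1])$. We construct an analytic function $\varphi_1$ on a neighborhood $W\subset\{T<\rho\}$ of $\Gamma$ such that
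\begin{equation}\label{eik}
|\DF\varphi_1|=1\ \text{ on }W,\qquad \varphi_1(\gamma(t))=\tau t\ \text{ for }t\in[0,1].
\end{equation}

First, there are $M,c>0$ such that
\begin{equation}\label{coer}
Q_\lambda(v,v)+M|dE\,v|^2\ge c\|v\|^2\qquad(v\in\HH).
\end{equation}
Otherwise there are unit vectors $v_j$ with $Q_\lambda(v_j,v_j)+j|dE\,v_j|^2\le1/j$. A weak limit $v$ of these lies in $\ker dE$ and satisfies $\lambda\cdot d^2E(v,v)\ge1$. Then $v\ne0$ and $Q_\lambda(v,v)\le0$, contrary to (iv).

Continue $(\gamma,p)$ and $u=F(\gamma)^\top p$ to $[0,1+\beta]$, where $\beta>0$ is small. The norm $|u(t)|$ remains equal to $\tau$. Put $y:=\gamma(1+\beta)$ and $\lambda':=p(1+\beta)$. For $t\in[0,1]$, put
\[\ell_t:=1+\beta-t,\qquad u^t(\sigma):=\ell_t\,u(t+\ell_t\sigma)\quad(0\le\sigma\le1).\]
Then $E(\gamma(t),u^t)=y$ and $\|u^t\|=\ell_t\tau$. With derivatives taken at $(\gamma(t),u^t)$, we have $u^t=\ell_t\,dE^*\lambda'$. Let
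\[Q^t(v):=\|v\|^2-\ell_t\lambda'\cdot d^2E(v,v).\]
By continuity, (\ref{coer}) holds for $Q^0$, with a smaller $c$, if $\beta$ is small. We fix such a $\beta$.

A variation $v$ of $u^t$, rescaled and extended by zero on the initial part of the trajectory, is a variation $\tilde v$ of $u^0$ with the same endpoint. It satisfies $\|\tilde v\|^2=(\ell_0/\ell_t)\|v\|^2$ and $Q^0(\tilde v)=(\ell_0/\ell_t)Q^t(v)$. Since $\ell_t\le\ell_0$, inequality (\ref{coer}) holds for every $Q^t$, with the same constants as for $Q^0$.

Now consider the function
\[\Phi(x,v):=\|v\|-\tau^{-1}\lambda'\cdot(E(x,v)-y)+A\,|E(x,v)-y|^2,\]
which is analytic near each point $(\gamma(t),u^t)$. At this point $\partial_v\Phi=0$, and the Hessian in $v$ is
\[\frac1{\ell_t\tau}\Big(Q^t(v)-\tau^{-2}(\lambda'\cdot dE\,v)^2\Big)+2A\,|dE\,v|^2 .\]
Since $\ell_t\ge\beta$, it is coercive for all $t$ when $A$ is large. By the implicit function theorem, the set $\{\partial_v\Phi=0\}$ is an analytic graph over $x$ near each $(\gamma(t),u^t)$. The curve $\gamma$ is injective on $[0,1]$ and $t\mapsto u^t$ is continuous. So these graphs fit together into an analytic map $v(x)$ on a neighborhood $W$ of $\Gamma$, with $v(\gamma(t))=u^t$. Put
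\[\varphi_1(x):=(1+\beta)\tau-\Phi(x,v(x)).\]
Then $\varphi_1(\gamma(t))=\tau t$.

To check the first part of (\ref{eik}), fix $x\in W$ and let $v=v(x)$. Let $q$ be the solution of the adjoint equation along the trajectory of $v$ from $x$, with final value $\lambda'/\tau-2A(E(x,v)-y)$. Since $\partial_v\Phi=0$, we have $\nabla\varphi_1(x)=q(0)$, and $v/\|v\|=F^\top q$ by (\ref{adjoint}). The trajectory and $\|v\|q$ therefore solve the Hamiltonian system, so $|F^\top q|$ is constant in time. Its $L^2$ norm is $1$, hence $|F(x)^\top q(0)|=1$.

\medskip\noindent{\bf Step 2. Comparison with $T$.}
There is an open set $W'$, with $\Gamma\subset W'\subset W$, such that all optimal trajectories from $0$ to points of $W'$ lie in $W$. Indeed, if $x_j\to x\in\Gamma$, optimal trajectories to $x_j$ converge uniformly along a subsequence to an optimal trajectory to $x$. This limit, followed by the rest of $\gamma$, is optimal to $x_0$. By uniqueness it lies in $\Gamma$.

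Integrating (\ref{eik}) along an optimal trajectory gives $\varphi_1\le T$ on $W'$. Equality holds at $x_0$, which proves (iii). If equality holds at $x\in W'$, then the optimal control to $x$ at unit speed is $\DF\varphi_1$. In that case $x=\hat\gamma(T(x))$, where $\hat\gamma$ is the integral curve of the field $F\,\DF\varphi_1$ that starts at $0$. In particular $\Gamma=\hat\gamma([0,\tau])$.

Choose $\tau_1>\tau$ such that $\Gamma_1:=\hat\gamma([0,\tau_1])\subset W'$. By what we have just seen,
\[\min(\varphi_1,\tau_1)<T\qquad\text{on }W'\setminus\Gamma_1.\]
Choose an open set $V\supset\Gamma_1$ with compact closure in $W'$. Let $2\eta>0$ be the minimum of $T-\min(\varphi_1,\tau_1)$ on $\partial V$. Apply Proposition \ref{holder} to $\min(T,\rho)-\eta$. It gives a polynomial $\varphi_2$ with $|\DF\varphi_2|<1$ on a neighborhood of $\Omega$, and $|\varphi_2-T+\eta|<\eta/2$ on $\overline V$. Hence
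\begin{equation}\label{margins}
\varphi_1-\varphi_2>\eta/2\ \text{ on }\Gamma,\qquad
\varphi_2-\min(\varphi_1,\tau_1)>\eta/2\ \text{ on }\overline V\setminus K,
\end{equation}
where $K$ is a compact subset of $V$.

\medskip\noindent{\bf Step 3. Gluing.}
We need the classical cutoff sequences \cite[\S1.4, \S8.4]{hormander}. Given $\delta>0$, convolve the indicator function of the ball of radius $\delta/2$ with $N$ copies of a fixed even smooth probability density, rescaled to have support in the ball of radius $\delta/(4N)$. The result is even, is supported in the open ball of radius $\delta$, and equals $1$ on the ball of radius $\delta/4$. Its derivatives of order $j\le N$ are bounded by $(CN)^j$, since each derivative can be placed on a different factor. Dividing by the $L^2$ norm, we obtain functions $k_N$ such that $x\mapsto k_N(x-\cdot)$ is a tame sequence of unit vectors of $L^2$.

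Take these functions on $\RR^2$, with $\delta<\min(\eta/4,\tau_1-\tau)$. Put
\[G(y_1,y_2):=\max(\min(y_1,\tau_1),y_2),\qquad G_N:=G*k_N^2,\qquad h:=(\varphi_1,\varphi_2).\]
If $G$ is affine on the disc of radius $\delta$ about a point, then $G_N=G$ at that point. By (\ref{margins}), $G_N\circ h=\varphi_1$ on $\Gamma$, and $G_N\circ h=\varphi_2$ on $V\setminus K$. Define
\[\varphi_N^*:=G_N\circ h\ \text{ on }V,\qquad \varphi_N^*:=\varphi_2\ \text{ outside }K.\]
This sequence is tame by Lemma \ref{tame}(a), and $\varphi^*_N(x_0)-\varphi^*_N(0)=\tau$. It remains to show that $R_N:=1-|\DF\varphi_N^*|^2$ is a tame square near $\Omega$.

The plane splits, up to a null set, into three regions on which $\nabla G$ equals $(1,0)$, $(0,1)$ and $(0,0)$. For $x\in V$ we therefore have
\[\DF\varphi^*_N(x)=\int_{\RR^2}a(x,y)\,k_N(h(x)-y)^2\,dy,\]
where $a(x,y)$ equals $\DF\varphi_1(x)$, $\DF\varphi_2(x)$ or $0$ according to the region that contains $y$. In these regions, $\sqrt{1-|a|^2}$ equals respectively
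\[0,\qquad S'(x):=\sqrt{1-|\DF\varphi_2(x)|^2},\qquad 1.\]
All three are analytic in $x$. Apply (\ref{cs}) with $k=l=k_N(h(x)-\cdot)$. Together with Lemma \ref{tame}(a), it shows that $R_N=\|S_N\|^2$ on $V$, with $(S_N)$ tame on $V$. Outside $K$ we have $R_N=(S')^2$.

To patch these two representations, take cutoffs $k_N'$ on $\RR^n$ with radius $\delta'<\frac13\operatorname{dist}(K,\partial V)$. Let $Z$ be the closed $\delta'$-neighborhood of $K$. Then
\[R_N(x)=\int_Z k'_N(x-y)^2\,\|S_N(x)\|^2\,dy+\int_{\RR^n\setminus Z}k_N'(x-y)^2\,S'(x)^2\,dy .\]
Indeed, the first integrand is supported, as a function of $x$, in a fixed compact subset of $V$, and the second vanishes for $x\in K$. Both terms are tame squares on a neighborhood of $\Omega$.

Proposition \ref{transfer} now gives $e_r(x_0)\le e^{-cN}$ for $r\ge CN$. This proves (i).

\medskip\noindent{\bf Step 4. The converse.}
We prove the following statement.

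\begin{lemma}\label{gap}
Assume that (iv) fails, and let $D\subset\B$ be a ball centered at $x_0$. There is $c>0$ with the following property. If $M\ge1$ and $\varphi$ is a $C^2$ function on $D$ with $\varphi\le T$, $|\nabla\varphi|\le M$ and $|D^2\varphi|\le M$, then
\[\eps:=\tau-\varphi(x_0)\ge cM^{-3}.\]
\end{lemma}

The lemma shows directly that (iii) fails. With Proposition \ref{dual} and $M=Cr^2$, it gives $e_r(x_0)\ge c\,r^{-6}$, so (ii) fails too. It therefore completes the proof of the theorem.

\begin{proof}
Constants in this proof do not depend on $\varphi$ or $M$. We may assume $\eps\le1$. Put $\mu:=\tau\nabla\varphi(x_0)$. Let $u$ be a minimizer, let $h\in\HH$ be small, and put $\Delta:=E(u+h)-x_0$. We have
\[\varphi(x_0+\Delta)\le\|u+h\|\le\tau+\tau^{-1}\big(\langle u,h\rangle+\tfrac12\|h\|^2\big).\]
Taylor's formula for $\varphi$ gives
\begin{equation}\label{key}
\tau\eps\ge\mu\cdot\Delta-\langle u,h\rangle-\tfrac12\|h\|^2-CM|\Delta|^2 .
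\end{equation}
Put $g:=dE^*\mu-u$, so that $\|g\|\le CM$. Inequality (\ref{key}) implies $\tau\eps\ge\langle g,h\rangle-CM\|h\|^2$. The choice $h=g/(C'M)$, with $C'$ large, yields
\begin{equation}\label{first}
\|dE^*\mu-u\|\le C\sqrt{M\eps}.
\end{equation}

If $u$ is not normal, it is at positive distance from the finite-dimensional range of $dE^*$. Then (\ref{first}) gives $\eps\ge c/M$. If $u$ is normal, (\ref{first}) gives
\begin{equation}\label{near}
\operatorname{dist}(\mu,\Lambda(u))\le C\sqrt{M\eps}.
\end{equation}
Two distinct normal minimizers have disjoint sets of multipliers, and disjoint affine subspaces of $\RR^n$ are at positive distance. So in this case too $\eps\ge c/M$.

There remains the case of a unique minimizer $u$, which is normal, and such that no $Q_\lambda$ is positive definite on $\ker dE$. Put $\Lambda:=\Lambda(u)$. The multiplier nearest to $\mu$ may be unbounded as $M$ grows, so we need two facts that are uniform over $\Lambda$.

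{\it First, there are finitely many $v_i\in\ker dE$ with $\|v_i\|\le1$, not all zero, and weights $\theta_i>0$ of sum one, such that}
\begin{equation}\label{mix}
\sum_i\theta_iQ_\lambda(v_i,v_i)\le0\qquad\text{for all }\lambda\in\Lambda .
\end{equation}
Let $\mathcal C\subset\RR^n$ be the convex hull of the vectors $d^2E(v,v)$ with $v\in\ker dE$ and $\|v\|\le1$. It is compact, by weak continuity. Our assumption gives $\max_{z\in\mathcal C}\lambda\cdot z\ge1$ for every $\lambda\in\Lambda$. By the minimax theorem \cite{sion}, a single point $z=\sum_i\theta_i\,d^2E(v_i,v_i)$ of $\mathcal C$ satisfies $\lambda\cdot z\ge1$ for all $\lambda\in\Lambda$. This proves (\ref{mix}).

{\it Second, if $v\in\ker dE$ is nonzero, the norm of the linear form $Q_\lambda(v,\cdot)$ on $\HH$ has a positive lower bound for $\lambda\in\Lambda$.} This form is an affine function of $\lambda$, so it suffices to show that it never vanishes. Suppose $Q_\lambda(v,\cdot)=0$. Differentiate (\ref{adjoint}) in the direction $v$, with $\lambda$ fixed, and let $(\delta x,\delta p)$ be the variation of $(x,p)$. The assumption says that $v(t)$ is the variation of $F(x(t))^\top p(t)$, which is linear in $(\delta x(t),\delta p(t))$. Hence $(\delta x,\delta p)$ solves a homogeneous linear differential equation. Its final value is $(dE\,v,0)=0$. So it vanishes identically, and $v=0$.

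Now let $\lambda\in\Lambda$ be nearest to $\mu$. By (\ref{near}), $|\lambda|\le CM$. Average (\ref{key}) over $h$ and $-h$. The odd terms in the expansion of $E$ cancel, and we obtain
\[\tau\eps\ge-\tfrac12Q_\lambda(h,h)-C\sqrt{M\eps}\,\|h\|^2-CM\big(|dE\,h|^2+\|h\|^4\big).\]
Let $w_i$ be a unit vector at which $Q_\lambda(v_i,\cdot)$ attains its norm. By the second fact, $\sum_i\theta_iQ_\lambda(v_i,w_i)\ge c_0$, with $c_0>0$ independent of $\lambda$. Take $h=t(v_i-\nu w_i)$ with $t>0$ small and $0<\nu\le1$, and average with the weights $\theta_i$. Using (\ref{mix}), $dE\,v_i=0$ and $|Q_\lambda(w_i,w_i)|\le CM$, we get
\[\tau\eps\ge t^2\big(c_0\nu-CM\nu^2-CMt^2-C\sqrt{M\eps}\big).\]
Choose $\nu=c_1/M$ and then $t=c_2/M$, with $c_1$ and then $c_2$ small. This gives
\[\tau\eps\ge c_2^2M^{-2}\big(c_3M^{-1}-C\sqrt{M\eps}\big)\]
with $c_3>0$. Either $C\sqrt{M\eps}\ge c_3/(2M)$, or $\tau\eps\ge c_2^2c_3M^{-3}/2$. In both cases $\eps\ge cM^{-3}$.
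\end{proof}

\subsection{Proof of Theorem \ref{rates}}\label{pf-rates}
For the lower bounds, we fix $\varphi\in\PP_r$ and estimate $\eps:=\tau-\varphi(x_0)$. This suffices, by Proposition \ref{dual}.

\medskip
We first prove Item (i). The upper bound is Proposition \ref{holder} with $\psi=\min(T,\rho)$. For the lower bound, take $x_0$ with $|x_0|=t/r$ and $T(x_0)\ge c\,(t/r)^{1/s}$. By (\ref{bern}) near the origin, $\varphi(x_0)\le Ct\,r^{-1/s}$. Hence $\eps\ge(c\,t^{1/s}-Ct)\,r^{-1/s}$. Since $s\ge2$, the coefficient is positive for a small fixed $t$.

\medskip
We next prove Item (ii). For $A>0$, let $\psi_A(x)$ be the smaller of $\tau$ and the infimum of
\[\int_0^1\big(|u|+A|w|\big)\,dt\]
over the paths $\dot x=F(x)u+w$ from $0$ to $x$. The function $\psi_A$ is $A$-Lipschitz on $\RR^n$ and $1$-Lipschitz along trajectories of (\ref{system}), and $\psi_A(0)=0$.

A path of cost less than $\tau$ has $\|w\|_{L^1}\le\tau/A$. The trajectory with the same $u$ and with $w=0$ lies in $\{T\le\tau\}$. By Gronwall's lemma, for large $A$ the path stays within $C\|w\|_{L^1}$ of this trajectory. So $\psi_A=\tau$ outside $\B$. By Proposition \ref{holder} with $\kappa=1$, it suffices to show that $\psi_A(x_0)=\tau$ for some large $A$.

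If not, there are $A_j\to\infty$ and paths $(u_j,w_j)$ to $x_0$ with costs $\ell_j<\tau$. Reparametrize them so that $|u_j|+A_j|w_j|=\ell_j$ almost everywhere. Then $\|u_j\|<\tau$ and $|E(u_j)-x_0|\le C\|w_j\|_{L^1}\to0$. Along a subsequence, $u_j$ converges weakly to some $u$ with $E(u)=x_0$. Necessarily $\|u\|=\tau$, so $u$ is a minimizer and the convergence is strong.

Since $dE(u)$ is onto, the implicit function theorem gives $h_j$ with $E(u_j+h_j)=x_0$ and $\|h_j\|\le C\|w_j\|_{L^1}$. For large $j$,
\[\tau\le\|u_j+h_j\|_{L^1}\le\ell_j-(A_j-C)\|w_j\|_{L^1}<\tau,\]
which is a contradiction.

\medskip
For Item (iii), let $\gamma_1,\gamma_2$ be the two trajectories at unit speed, with controls $w_1,w_2$. These controls are continuous and differ at one endpoint. Let $I$ be the time interval of length $t/r$ adjacent to that endpoint. On $I$ we have $|w_1-w_2|\ge c_0>0$ for large $r$, while (\ref{bern}) gives
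\[|\DF\varphi(\gamma_1)-\DF\varphi(\gamma_2)|\le Ct.\]
Fix $t$ with $Ct\le c_0/2$. At each time of $I$, one of the two numbers $|w_i-\DF\varphi(\gamma_i)|$ is at least $c_0/4$. Adding (\ref{feedback}) for the two trajectories gives $\eps\ge c/r$.

\medskip
For Item (iv), the minimizer $u$ is not in the range of $dE^*$. So there is $w\in\ker dE$ with $\langle u,w\rangle=-\tau$. For small $t>0$,
\[\|u+tw\|\le\tau-t+Ct^2,\qquad |E(u+tw)-x_0|\le Ct^2.\]
By (\ref{bern}) and $\varphi\le T$, we get $\varphi(x_0)\le\tau-t+Cr^{1-1/s}t^2$. Take $t=c\,r^{-1+1/s}$ with $c$ small.

\medskip
For Item (v), put $g(t):=t-\varphi(\gamma(t))$. This function is nondecreasing on $[0,t_1]$. We have $0\le g\le\eps$ on $[0,\tau]$, and
\[g(t_1)\ge t_1-T(\gamma(t_1))>0.\]
The curve $\gamma$ extends holomorphically to a fixed neighborhood of $[0,t_1]$. The polynomial $\varphi$ has degree at most $2r$ and is bounded by $\rho$ on a fixed real ball, so it is bounded by $e^{Cr}$ on any fixed compact subset of $\mathbb C^n$. Hence $|g|\le e^{Cr}$ on a fixed complex neighborhood of $[0,t_1]$. Apply the two-constants theorem in this neighborhood, slit along $[0,\tau]$. It gives $g(t_1)\le\eps^\theta e^{Cr}$ for a fixed $\theta>0$. Hence $\eps\ge e^{-C'r}$. \qed

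\subsection{Proof of Corollaries \ref{cor1} and \ref{cor2}}\label{pf-cor}
We use the following fact: if $x_j\to x\in\B'$, then minimizers to $x_j$ converge strongly along a subsequence to a minimizer to $x$. Indeed they converge weakly, and their norms converge.

Outside the cut locus, condition (iii) of Theorem \ref{main} holds. Conversely, suppose that condition (iv) holds at $x_0$ and that $dE(u)$ is onto. By (\ref{coer}), the analytic map
\[(v,\mu)\mapsto\big(v-dE(v)^*\mu,\ E(v)\big)\]
has an invertible derivative at $(u,\lambda)$. Minimizers to nearby points are close to $u$, and they are normal with multipliers close to $\lambda$. So they depend analytically on the endpoint, and $T$ is analytic near $x_0$. Thus (iv) fails at every point of the cut locus without abnormal minimizers. Corollary \ref{cor1} now follows from Theorems \ref{main} and \ref{rates}(ii).

In Corollary \ref{cor2}, the implication (i)$\Rightarrow$(ii) is trivial. Assume (ii). By Theorem \ref{rates}(iv), almost no point is reached by a strictly abnormal minimizer. Consider the exponential map, which sends $p(0)$ to the position at time $1$ of the Hamiltonian trajectory issued from $(0,p(0))$. It factors through $E$. So the endpoint of a minimizer that is both normal and abnormal is a critical value of this map. By Sard's theorem such endpoints form a null set, which proves (iii).

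Finally assume (iii), and let $O$ be the set of points of $\B'$ to which no minimizer is abnormal. By the fact above, $O$ is open. For $x\in O$ and a minimizer $u$ to $x$, the implicit function theorem gives a smooth map $x'\mapsto u(x')$ with $E(u(x'))=x'$ and $u(x)=u$. By compactness, its domain and its $C^2$ bound are locally uniform in $x$. The function $\|u(x')\|$ touches $T$ from above at $x$. Hence $T$ is locally semiconcave on $O$, as in \cite{cannarsa}. By Alexandrov's theorem, $T$ has a second order Taylor expansion, and so a proximal subgradient, at almost every point of $O$. Theorem \ref{main} gives (i). \qed

\end{document}
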